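\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mbZ}{{\mathbb{Z}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hs}{H^{\rm (sgm)}}
\newcommand{\Hm}{H^{\rm (mix)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The embedding curvature of the structural gradient model:
a sharp comparison and a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sei proved that, at the uniform density on $[0,1]^m$, the Efron curvature
of the structural gradient model is at most that of the mixture model with
the same scores, and conjectured the same inequality for the embedding
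e-curvature matrices.
For permutation-symmetric models with interactions of order
$d={\rm o}(\sqrt m)$, we prove the matrix inequality with the additional
factor $(2+{\rm o}(1))/m$, which is best possible.
We also show that the conjecture is false in general.
For symmetric models, the order at which it first fails is
$(1+{\rm o}(1))\sqrt{2m\log m}$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In an exponential family the maximum likelihood estimator is sufficient.
In other models it discards some Fisher information.
The limiting loss is a matrix $H$, the embedding e-curvature, whose trace
with respect to the Fisher metric is the Efron curvature $\gamma^2$
(\cite{efron1975}, \cite{reeds1975}, \cite{amari1985}).
These quantities measure the price of replacing an exponential family
by a model that is easier to compute with.

\cite{sei2009} introduced two models on $[0,1]^m$ that have no intractable
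normalizing constant: the structural gradient model (SGM), based on optimal
transport, and a mixture model (MixM).
Each is specified by a finite set $\cU$ of Fourier frequencies, and they
have the same scores at the uniform density.
The main theorem of \cite{sei2010} states that, at this density,
\begin{align}
 0<(\gamma^2)^{\rm (sgm)}\leq(\gamma^2)^{\rm (mix)},
 \label{eqn:sei}
\end{align}
with equality exactly when $\cU$ lies on one coordinate axis.
Theorem~6 of that paper adds that the ratio tends to zero as $m\to\infty$
if the order of the interactions is bounded and a counting condition holds.
Both results concern the loss averaged over the parameters.
On numerical evidence, Sei conjectured that SGM loses no more information
than MixM in any direction, that is,
\begin{align}
 \Hs\preceq\Hm.
 \label{eqn:conj}
\end{align}
We know of no later work on (\ref{eqn:sei}) or (\ref{eqn:conj}).

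We study the best constant $\rho$ in $\Hs\preceq\rho\Hm$.
Suppose that $\cU$ treats the variables symmetrically and that each frequency
involves at most $d\geq2$ of them.
No bound is imposed on the number or the size of the frequencies.
We show that the worst value of $\rho$ is $(2+{\rm o}(1))/m$ if $d\ll\sqrt m$,
and is $m^{-1}\exp\{(1+{\rm o}(1))d^2/(2m)\}$ if $\sqrt m\ll d\ll m$.
In the first range, (\ref{eqn:sei}) therefore holds in every direction and
with a gain of about $m/2$.
On the other hand, (\ref{eqn:conj}) breaks down at $d\sim\sqrt{2m\log m}$.
It also fails for the full grid $\{0,1,2\}^m\setminus\{0\}$ with $m$ large,
and for some sets with $m=2$.

The upper bound rests on a weighted inequality for second-order Riesz
transforms.
For such inequalities with general Muckenhoupt weights, see
\cite{petermichl2002} and, for dimension-free first-order bounds,
\cite{domelevo2015}.
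We need the exact leading constant for special weights, so we argue directly.
The argument borrows three known ideas: differentiating a weighted norm along
the heat flow (see \cite{davies1989}), tensorization of maximal correlation
(\cite{witsenhausen1975}), and the Shapley decomposition of a variance
(\cite{owen2014}).

Sections~\ref{sec:curvature} and~\ref{sec:models} describe the curvature and
the models.
The results are in Section~\ref{sec:main}, remaining questions in
Section~\ref{sec:discussion}, and all proofs in Section~\ref{sec:proofs}.

\section{The embedding e-curvature} \label{sec:curvature}

Let $p(x|\theta)$ be a smooth family of densities with parameter
$\theta=(\theta_u)_{u\in\cU}$.
Write $L_u$ and $L_{uv}$ for the first and second derivatives of
$\log p(x|\theta)$ at $\theta=0$.
Let $J$ be the Fisher information there, with inverse $(J^{uv})$.
In $L^2(p(\cdot|0))$, let $\Pi$ be the orthogonal projection onto the
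orthogonal complement of the constants and the scores $L_u$.
The embedding e-curvature and the Efron curvature at $\theta=0$ are
\[
 H_{uv}=\sum_{w,z\in\cU}\langle\Pi L_{uw},\Pi L_{vz}\rangle J^{wz},
 \qquad \gamma^2=\tr(J^{-1}H).
\]
The matrix $H$ transforms as a tensor.
Hence an inequality $\Hs\preceq\rho\Hm$, meaning that $\rho\Hm-\Hs$ is
non-negative definite, is unaffected by a common change of parameters.
It implies $(\gamma^2)^{\rm (sgm)}\leq\rho(\gamma^2)^{\rm (mix)}$.

\section{SGM and MixM} \label{sec:models}

For $u\in\mbZ_{\geq0}^m$, let $|u|$ be the Euclidean norm,
$|u|_1=\sum_ju_j$, and $\sigma(u)=\{j\mid u_j>0\}$.
We call the cardinality $|\sigma(u)|$ the {\em order} of $u$.
The unit vectors are $e_j$, and $e_S=\sum_{j\in S}e_j$.
The functions
\[
 \phi_u(x)=\prod_{j\in\sigma(u)}\sqrt2\cos(\pi u_jx_j)
\]
form an orthonormal basis of $L^2([0,1]^m)$, whose norm is written $\|\cdot\|$.
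A {\em cosine polynomial} is a finite real linear combination of them, and its
{\em frequencies} are the $u$ that occur.
Define linear operators $R_{ij}$ on cosine polynomials by
\[
 R_{ij}\phi_0=0,\qquad
 R_{ij}\phi_u=-\frac{\partial_i\partial_j\phi_u}{\pi^2|u|^2}\quad(u\neq0).
\]
These are the second-order Riesz transforms.
Orthogonality of sines and of cosines gives
\begin{align}
 \sum_{i,j}\langle R_{ij}\phi_u,R_{ij}\phi_v\rangle=1_{\{u=v\neq0\}}.
 \label{eqn:isometry}
\end{align}
We write $Rf$ for the matrix $(R_{ij}f)$ and put $B(f,g)=\tr(Rf\,Rg)$.

A {\em frequency set} is a non-empty finite set
$\cU\subset\mbZ_{\geq0}^m\setminus\{0\}$, and $\cU_0=\cU\cup\{0\}$.
Its order is the largest order of its elements.
It is {\em symmetric} if it is closed under permutations of the coordinates.

\begin{definition}[\cite{sei2009}]
 With $f_\theta=\sum_{u\in\cU}\theta_u\phi_u$ and $\theta$ near $0$,
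 SGM and MixM are the families of densities
 \[
  p^{\rm (sgm)}(x|\theta)=\det(I+Rf_\theta(x)),\qquad
  p^{\rm (mix)}(x|\theta)=1+f_\theta(x).
 \]
\end{definition}

Our $\theta_u$ is Sei's parameter multiplied by $2^{-|\sigma(u)|/2}|u|^2$.
With this scaling, $L_u=\phi_u$ and $J=I$ in both models.
For $f=f_\theta$ we write $H(f)=\theta^\top H\theta$.
The next lemma restates Lemma~11 of \cite{sei2010} in the form we need.

\begin{lemma} \label{lem:forms}
 For $f=f_\theta$,
 \begin{align}
  \Hs(f)=\sum_{w\in\cU}\|\Pi B(f,\phi_w)\|^2,\qquad
  \Hm(f)=\sum_{w\in\cU}\|\Pi(f\phi_w)\|^2.
  \label{eqn:forms}
 \end{align}
 For $u,w\neq0$ we have $\phi_u\phi_w=\sum_kT_{uwk}\phi_k$ with
 $T_{uwk}\geq0$, and
 \begin{align}
  B(\phi_u,\phi_w)=\sum_kc_{uwk}T_{uwk}\phi_k,\qquad
  c_{uwk}=\frac{(|k|^2-|u|^2-|w|^2)^2}{4|u|^2|w|^2}.
  \label{eqn:multiplier}
 \end{align}
 If $T_{uwk}\neq0$, then $c_{uwk}\leq1$ and $k\equiv u+w\pmod 2$.
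\end{lemma}

\section{Main result} \label{sec:main}

Put
\[
 \rho(\cU)=\inf\{\rho\geq0\mid\Hs\preceq\rho\Hm\},
\]
so that (\ref{eqn:conj}) reads $\rho(\cU)\leq1$.
Let $\rho(m,d)$ be the supremum of $\rho(\cU)$ over all symmetric frequency
sets in dimension $m$ of order at most $d$.

\begin{theorem} \label{thm:main}
 There is an absolute constant $C$ such that, for $2\leq d\leq m/64$ and
 $\lambda=d/\sqrt m$,
 \[
  \max\left\{\frac2{m+1},\ \frac{e^{\lambda^2/2}}{5m}\right\}
  \ \leq\ \rho(m,d)\ \leq\
  \frac2m\exp\left(\frac{\lambda^2}2+C\lambda+C\lambda^2\sqrt{d/m}\right).
 \]
\end{theorem}

An upper bound with explicit constants is given in (\ref{eqn:explicit}).
Since $\rho(m,d)$ is non-decreasing in $d$, the following corollary is
immediate.

\begin{corollary} \label{cor:main}
 Let $m\to\infty$ with $2\leq d=d(m)\leq m$, and fix $\eta\in(0,1)$.
 \begin{itemize}
  \item[(i)] If $d={\rm o}(\sqrt m)$, then
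  \[
   \Hs\preceq\frac{2+{\rm o}(1)}m\,\Hm
  \]
  uniformly over symmetric sets of order at most $d$.
  The constant $2$ cannot be lowered.
  \item[(ii)] If $d\leq(1-\eta)\sqrt{2m\log m}$, then $\rho(m,d)\to0$.
  \item[(iii)] If $d\geq(1+\eta)\sqrt{2m\log m}$, then $\rho(m,d)\to\infty$.
 \end{itemize}
\end{corollary}

The conjecture is not rescued by low dimension, or by requiring the model
to contain all terms below a given term.

\begin{theorem} \label{thm:counter}
 (i) Let $m=2$, $L\geq2$ and
 \[
  \cU_n=\{(1,2l)\mid0\leq l<L\}\cup\{(2k,1)\mid1\leq k\leq n\}.
 \]
 Then $\liminf_{n\to\infty}\rho(\cU_n)\geq16L/25>1$.

 (ii) Let $1\leq d\leq m$ and
 $\cU=\{u\in\{0,1,2\}^m\mid1\leq|\sigma(u)|\leq d\}$. Then
 \[
  \rho(\cU)\geq\frac{\exp\{d^2/(27m)\}}{42\,md^3}.
 \]
\end{theorem}

For the full grid, $d=m$, the lower bound in (ii) grows exponentially.

We close with three further positive results.
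The first is a simple extension of (\ref{eqn:sei}), which is its case $p=1$,
and holds for every frequency set.
The second dispenses with symmetry when no variable is used too often.
The third treats, in every dimension, the set used for data analysis in
\cite{sei2009}.

\begin{theorem} \label{thm:general}
 (i) For every $\cU$ we have $0\leq\Hs_{uv}\leq\Hm_{uv}$ for all $u,v\in\cU$,
 and for every integer $p\geq1$,
 \[
  0<\tr\{(J^{-1}\Hs)^p\}\leq\tr\{(J^{-1}\Hm)^p\}.
 \]
 Equality holds exactly when $\cU$ lies on one coordinate axis.
 The largest eigenvalue of $J^{-1}\Hs$ is at most that of $J^{-1}\Hm$.

 (ii) Let $\cU$ have order at most $d$, and let each $j$ belong to $\sigma(u)$
 for at most $\delta|\cU|$ elements $u\in\cU$.
 If $(d+1)2^{d+4}\delta\leq1$, then $\rho(\cU)\leq2^{d+2}\delta$.

 (iii) For every $m$, (\ref{eqn:conj}) holds for
 $\cU=\{u\in\{0,1,2\}^m\mid1\leq|u|_1\leq3\}$.
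\end{theorem}

\section{Discussion} \label{sec:discussion}

The largest information loss of SGM never exceeds the largest loss of MixM
(Theorem~\ref{thm:general}).
In a fixed direction, however, the ratio of the two losses can be arbitrarily
large (Theorem~\ref{thm:counter}).
For symmetric models, Theorem~\ref{thm:main} locates the order at which
this begins.

Several questions remain.
We have not determined the limit of $m\rho(m,d)$ when $d/\sqrt m$ tends to a
positive constant.
The sets that attain the threshold $\sqrt{2m\log m}$ have large gaps between
their frequencies.
For symmetric sets with $\cU_0$ downward closed,
Theorem~\ref{thm:counter}(ii) gives failure when $d\geq9\sqrt{m\log m}$ and
$m$ is large.
So the threshold for this class has the same order, but its constant is unknown.
Finally, our results, like (\ref{eqn:sei}), concern only $\theta=0$.

\section{Proofs} \label{sec:proofs}

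\subsection{Proof of Lemma~\ref{lem:forms}}

Expanding $\log\det(I+Rf_\theta)$ and $\log(1+f_\theta)$ to second order gives
$L_{uw}=-B(\phi_u,\phi_w)$ for SGM and $L_{uw}=-\phi_u\phi_w$ for MixM.
This proves (\ref{eqn:forms}).
Next, $\phi_u=2^{-|\sigma(u)|/2}\sum_Ue^{{\rm i}\pi U^\top x}$, where $U$ runs
over the distinct vectors obtained from $u$ by changing signs, and similarly
for $\phi_w$.
In passing from $\phi_u\phi_w$ to $B(\phi_u,\phi_w)$, the term
$e^{{\rm i}\pi(U+W)^\top x}$ is multiplied by
$(U^\top W)^2/(|u|^2|w|^2)\leq1$.
Since $2U^\top W=|U+W|^2-|u|^2-|w|^2$, the remaining claims follow.

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Throughout this subsection, $d\leq m/64$ and
$\varepsilon=4\sqrt{d/m}\leq1/2$.
Fix a symmetric set $\cU$ of order at most $d$, and fix $f=f_\theta$.
For $w\in\mbZ_{\geq0}^m$, let $V(w)$ be the variance of $f$ under the
probability density $\phi_w^2$.
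Let $\bar V(w)$ be the average of $V$ over the permutations of $w$.
We shall compare both quadratic forms with
$\sum_{w\in\cU}V(w)=\sum_{w\in\cU}\bar V(w)$.

If $w$ has non-zero entries $q_1,\ldots,q_s$, we realize a uniform random
permutation of $w$ as $W=\sum_\alpha q_\alpha e_{I_\alpha}$, where
$(I_1,\ldots,I_s)$ is a uniform sequence of distinct indices.
Deleting the term $\alpha$, or the terms $\alpha$ and $\beta$, gives
$W^\alpha$ or $W^{\alpha\beta}$.
Define $w^\alpha$ and $w^{\alpha\beta}$ in the same way.
Given $W^\alpha$, the index $I_\alpha$ is uniform outside $\sigma(W^\alpha)$,
and the analogous statement holds for pairs.

\begin{lemma} \label{lem:delete}
 If $w$ has order at most $d$, then
 $\bar V(w)\geq(1-\varepsilon)\bar V(w^\alpha)$ for each $\alpha$.
\end{lemma}

\begin{proof}
 Condition on $W^\alpha=z$, and take expectations under the density $\phi_z^2$.
 The $M\geq m-d$ coordinates $x_j$ with $j\notin\sigma(z)$ are uniform, and
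 all coordinates are independent.
 Sums below run over these $j$.
 After subtracting a constant, we may assume $\E f=0$.
 With $h_j=\cos(2\pi q_\alpha x_j)$,
 \[
  V(z+q_\alpha e_j)=\E f^2+\E[f^2h_j]-(\E[fh_j])^2.
 \]
 Bessel's inequality gives $\sum_j(\E[fh_j])^2\leq\E f^2/2$.
 Let $f_j=\int f\,{\rm d}x_j$.
 Every frequency of $f$ has order at most $d$, so
 $\sum_j\E(f-f_j)^2\leq d\,\E f^2$.
 Since $\E[f^2h_j]=\E[(f-f_j)(f+f_j)h_j]$, the Cauchy--Schwarz inequality gives
 $\sum_j|\E[f^2h_j]|\leq2\sqrt{Md}\,\E f^2$.
 Thus the average of $V(z+q_\alpha e_j)$ over $j$ is at least
 \[
  \left(1-2\sqrt{d/M}-\frac1{2M}\right)V(z)\geq(1-\varepsilon)V(z).\qedhere
 \]
\end{proof}

\begin{lemma} \label{lem:mix}
 $\Hm(f)\geq(1-\varepsilon)\sum_{w\in\cU}V(w)$.
\end{lemma}

\begin{proof}
 Put $F_{wk}=\langle f\phi_w,\phi_k\rangle=F_{kw}$.
 By Parseval's identity, $V(w)=\sum_{k\neq w}F_{wk}^2$.
 As $F_{0k}=0$ for $k\notin\cU_0$,
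 \begin{align}
  \Hm(f)=\sum_{w\in\cU_0}V(w)-\sum_{w,k\in\cU_0,\ w\neq k}F_{wk}^2.
  \label{eqn:mix-split}
 \end{align}
 Let $D(w,k)$ be the number of coordinates in which $w$ and $k$ differ.
 Define the Shapley shares
 \[
  s_j(w)=\sum_{k:\,k_j\neq w_j}\frac{F_{wk}^2}{D(w,k)},
  \qquad\mbox{so that}\quad\sum_{j=1}^ms_j(w)=V(w).
 \]
 Each coordinate in which $w$ and $k$ differ lies in $\sigma(w)$ or in
 $\sigma(k)$.
 By the symmetry of $F$ and $D$, the last sum in (\ref{eqn:mix-split}) is
 therefore at most $2\sum_{w\in\cU}\sum_{j\in\sigma(w)}s_j(w)$.

 We claim that $s_j(w)\leq2s_j(w-w_je_j)$.
 Let a prime denote omission of coordinate $j$, and put
 $g_{k'}(x_j)=\int f\phi_{w'}\phi_{k'}\,{\rm d}x'$.
 Summing over $k_j$ first gives
 \[
  s_j(w)=\sum_{k'}\frac1{1+D(w',k')}\,
  \min_{c\in\mathbb R}\int_0^1(g_{k'}-c)^2\phi_{w_j}^2\,{\rm d}x_j.
 \]
 The claim follows from $\phi_{w_j}^2\leq2=2\phi_0^2$.

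 Using the claim, averaging over $I_\alpha$ given $W^\alpha$, and applying
 Lemma~\ref{lem:delete}, we get
 \[
  \E s_{I_\alpha}(W)\leq2\E s_{I_\alpha}(W^\alpha)
  \leq\frac{2\bar V(w^\alpha)}{m-d}
  \leq\frac{2\bar V(w)}{(m-d)(1-\varepsilon)}.
 \]
 Sum over $\alpha$ and over $w$ in the symmetric set $\cU$.
 The last sum in (\ref{eqn:mix-split}) is then at most $\sum_{w\in\cU}V(w)$
 times $4d/\{(m-d)(1-\varepsilon)\}\leq9d/m\leq\varepsilon$.
\end{proof}

For SGM we need an estimate for the heat semigroup $P_t=e^{t\Delta}$, given by
$P_t\phi_u=e^{-\pi^2|u|^2t}\phi_u$.
For an integer $b\geq5$, put
\[
 \eta_b=\frac1{\sqrt{2b}}+\frac5b,\qquad
 \Lambda_b=1+\frac{b\,\eta_b^2}{b-4}=1+\frac1{2b}+{\rm O}(b^{-3/2}).
\]
The term $1/(2b)$ is the source of the exponent $\lambda^2/2$.

\begin{lemma} \label{lem:heat}
 Let $q\geq1$ be an integer, and let
 $\kappa(x)=b^{-1}\sum_{j=1}^b2\cos^2(\pi qx_j)$ on $[0,1]^b$.
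 For every cosine polynomial $\psi$ and every $t\geq0$,
 \[
  \int(P_t\psi)^2\kappa\leq\Lambda_b\int\psi^2\kappa.
 \]
\end{lemma}

\begin{proof}
 Put $\omega=2\pi q$, $h=\kappa-1=b^{-1}\sum_j\cos\omega x_j$ and
 $\tilde h=b^{-1}\sum_j\cos2\omega x_j$.
 Then $\Delta h=-\omega^2h$, $\Delta\tilde h=-4\omega^2\tilde h$ and
 $|\nabla\tilde h|\leq4|\nabla h|$.
 Since $\sin^2y\leq2(1+\cos y)$,
 \begin{align}
  |\nabla h|^2=\frac{\omega^2}{2b}(1-\tilde h)\leq\frac{2\omega^2}b\kappa.
  \label{eqn:gradient}
 \end{align}
 For $g=P_s\psi$, consider the following functions of $s$:
 \[
  X=\int g^2,\qquad Y=\int g^2\kappa,\qquad
  \cE=\omega^{-2}\int|\nabla g|^2\kappa.
 \]
 Cosine polynomials have zero normal derivative, so no boundary terms arise
 below.
 Integration by parts and (\ref{eqn:gradient}) give
 \begin{align}
  \max\left\{\Big|\int g^2h\Big|,\ \Big|\int g^2\tilde h\Big|\right\}
  \leq2\sqrt{2X\cE/b},
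  \label{eqn:moments}
 \end{align}
 and also $Y'=\int(\Delta(g^2)-2|\nabla g|^2)\kappa=\omega^2(X-Y-2\cE)$.

 Consider a time at which $Y'\geq0$.
 Then $2\cE\leq X-Y\leq2\sqrt{2X\cE/b}$, so $\cE\leq2X/b$ and the right side of
 (\ref{eqn:moments}) is at most $4X/b$.
 Another integration by parts, with both parts of (\ref{eqn:gradient}), gives
 \begin{align*}
  \|hg\|^2
  &=\omega^{-2}\int\left(|\nabla h|^2g^2+2hg\,\nabla g\cdot\nabla h\right)\\
  &\leq\frac1{2b}\Big(1+\frac4b\Big)X+\frac4b\|hg\|\sqrt X.
 \end{align*}
 Solving this quadratic inequality, we find that at every such time
 \begin{align}
  \|hg\|\leq\eta_b\|g\|,\qquad X\leq\frac b{b-4}Y.
  \label{eqn:increasing}
 \end{align}

 We may assume $Y(t)>Y(0)$.
 Let $s_0$ and $s_1$ be the first and last times in $[0,t]$ at which $Y'\geq0$.
 Then $Y(s_0)\leq Y(0)$ and $Y(t)\leq Y(s_1)$.
 Put $g_i=P_{s_i}\psi$ and $\xi=\|g_1-g_0\|$.
 The eigenvalues of $P_{s_1-s_0}$ lie in $[0,1]$, so
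 $\|g_0\|^2-\|g_1\|^2\geq\xi^2$.
 By (\ref{eqn:increasing}),
 \begin{align*}
  Y(s_1)-Y(s_0)
  &\leq-\xi^2+\langle g_1-g_0,\ h(g_0+g_1)\rangle\\
  &\leq-\xi^2+2\xi\eta_b\|g_0\|
  \ \leq\ \eta_b^2\|g_0\|^2\ \leq\ (\Lambda_b-1)Y(s_0).\qedhere
 \end{align*}
\end{proof}

\begin{lemma} \label{lem:riesz}
 Let $b\geq5$ be an integer with $a:=m-db\geq2$, and put
 $\Gamma=\Lambda_b^d/(1-2/b)$.
 Let $Z$ be a uniform permutation of a vector $z$ of order at most $d$.
 Given $Z$, let $(I,I')$ be a uniform pair of distinct indices outside
 $\sigma(Z)$. Then
 \[
  \E\|(R_{II}f)\phi_Z\|^2\leq\frac{\Gamma\bar V(z)}a,\qquad
  \E\|(R_{II'}f)\phi_Z\|^2\leq\frac{\Gamma\bar V(z)}{a(a-1)}.
 \]
\end{lemma}

\begin{proof}
 Let $q_1,\ldots,q_r$ be the non-zero entries of $z$.
 Choose disjoint blocks $S_1,\ldots,S_r\subset\{1,\ldots,m\}$ of size $b$
 uniformly at random.
 Let $A$ be the set of remaining indices, so that $|A|\geq a$.
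 Given the blocks, independently place each $q_\alpha$ at a uniform position
 in $S_\alpha$ and choose a uniform pair of distinct indices in $A$.
 By permutation invariance, this produces $(Z,I,I')$ with the stated law.

 Condition on the blocks.
 Then $K:=\E\phi_Z^2$ is a product of $r$ weights of the type in
 Lemma~\ref{lem:heat}, one for each block, and it does not depend on $x_A$.
 It suffices to prove
 \begin{align}
  \sum_{i,j\in A}\int(R_{ij}f)^2K\leq\Lambda_b^d\Var_K(f),\qquad
  \Big(1-\frac2b\Big)\Var_K(f)\leq\E V(Z),
  \label{eqn:two-steps}
 \end{align}
 and then to average over the blocks.

 Write $f=\sum_y\phi_y(x_A)f_y(x_{A^c})$ and $\mu_y=\pi^2|y|^2$.
 For $i,j\in A$, a check on basis functions shows that
 \[
  R_{ij}f=\sum_{y\neq0}(R_{ij}\phi_y)\,g_y,\qquad
  g_y=\int_0^\infty\mu_ye^{-\mu_yt}P_tf_y\,{\rm d}t.
 \]
 Applying Lemma~\ref{lem:heat} to one block at a time, and then Jensen's
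 inequality, we get $\int g_y^2K\leq\Lambda_b^d\int f_y^2K$.
 By (\ref{eqn:isometry}) in the variables $x_A$,
 \[
  \sum_{i,j\in A}\int(R_{ij}f)^2K=\sum_{y\neq0}\int g_y^2K
  \leq\Lambda_b^d\int f^2K.
 \]
 The left side is unchanged when a constant is subtracted from $f$.
 This gives the first part of (\ref{eqn:two-steps}).

 For the second part, let $x$ have density $\phi_Z^2$ given $Z$, so that its
 marginal density is $K$.
 Consider one block, with coordinates numbered $1,\ldots,b$ and with its entry
 $q$ at the random position $\iota$.
 Put $y_j=2\cos^2(\pi qx_j)$.
 For real numbers $\beta_j$ with $\sum_j\beta_j=0$, symmetry and
 $0\leq y_j\leq2$ give
 \[
  \E\big[\E[\beta_\iota|x]^2\big]
  =\frac1b\int\frac{(\sum_j\beta_jy_j)^2}{\sum_jy_j}
  =\E[\beta_\iota^2]\int\frac{y_1^2-y_1y_2}{\sum_jy_j}
  \leq\frac2b\,\E[\beta_\iota^2].
 \]
 Thus conditional expectation in one block fixes constants, preserves means,
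 and has norm at most $\sqrt{2/b}$ on functions of mean zero.
 These properties pass to the tensor product over the independent blocks, and
 to its adjoint.
 Hence $\Var(\E[f|Z])\leq(2/b)\Var_K(f)$.
 Since $\Var_K(f)=\E V(Z)+\Var(\E[f|Z])$, the proof is complete.
\end{proof}

We now combine the lemmas.
Let $w\in\cU$, and put $p_\alpha=q_\alpha/|w|$ for its non-zero entries
$q_\alpha$.
Then $\sum_\alpha p_\alpha^2=1$ and
$\sum_{\alpha\neq\beta}p_\alpha p_\beta\leq d$.
Differentiating $\phi_W$ gives the pointwise bound
\[
 |B(f,\phi_W)|\leq
 \sqrt2\sum_\alpha p_\alpha^2\,|(R_{I_\alpha I_\alpha}f)\phi_{W^\alpha}|
 +2\sum_{\alpha\neq\beta}p_\alpha p_\beta\,
 |(R_{I_\alpha I_\beta}f)\phi_{W^{\alpha\beta}}|.
\]
By Lemma~\ref{lem:delete}, both $\bar V(w^\alpha)$ and
$\bar V(w^{\alpha\beta})$ are at most $(1-\varepsilon)^{-2}\bar V(w)$.
Minkowski's inequality and Lemma~\ref{lem:riesz} therefore yield
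\[
 \E\|B(f,\phi_W)\|^2\leq
 \frac{2\Gamma}a\left(1+d\sqrt{\frac2{a-1}}\right)^2
 \frac{\bar V(w)}{(1-\varepsilon)^2}.
\]
The sum of the left side over $w\in\cU$ is at least $\Hs(f)$.
By Lemma~\ref{lem:mix}, for every integer $b\geq5$ with $a=m-db\geq2$,
\begin{align}
 \rho(m,d)\leq\frac2a\left(1+d\sqrt{\frac2{a-1}}\right)^2
 \frac{\Lambda_b^d}{(1-2/b)(1-4\sqrt{d/m})^3}.
 \label{eqn:explicit}
\end{align}

Take $b=\lfloor b_*\rfloor$, where $b_*=m/(d+\sqrt m)\geq64/9$.
Then $a\geq m/(1+\lambda)=b_*\sqrt m\geq2$, and
\[
 \frac2a\leq\frac2me^\lambda,\qquad
 1+d\sqrt{\frac2{a-1}}\leq1+2\lambda\sqrt{1+\lambda}\leq e^{2\lambda}.
\]
Both $1/b$ and $\varepsilon$ are ${\rm O}(\lambda)$, so the denominator of the
last fraction in (\ref{eqn:explicit}) contributes $e^{{\rm O}(\lambda)}$.
Finally, $d/b_*=\lambda(1+\lambda)$, and so
\[
 d\log\Lambda_b\leq\frac{\lambda(1+\lambda)}2\left(1+{\rm O}(b_*^{-1/2})\right).
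\]
If $\lambda\leq1$, this is ${\rm O}(\lambda)$.
If $\lambda>1$, then $1/b_*\leq2d/m$, and it is
$\lambda^2/2+{\rm O}(\lambda+\lambda^2\sqrt{d/m})$.
All implied constants are absolute, and the upper bound follows.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

The next lemma lets us ignore the projection $\Pi$ and work with the
permutations of a single vector.

\begin{lemma} \label{lem:test}
 Let $f\neq0$ be a cosine polynomial whose frequencies $u$ have order at most
 $d$ and odd $|u|_1$.
 Let $Z$ be a uniform permutation of a vector $z\neq0$ of order at most $d-1$.
 Then
 \[
  \rho(m,d)\geq\E\|B(f,\phi_Z)\|^2\big/\E\|f\phi_Z\|^2.
 \]
\end{lemma}

\begin{proof}
 Take $n\geq1$ and an odd $N>4n$, and put $f_N(x)=f(Nx)$.
 Let $\cU$ consist of all permutations of the frequencies of $f_N$, together
 with all vectors
 \begin{align}
  w=Ny+le_j,
  \label{eqn:copies}
 \end{align}
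 where $y$ is a permutation of $z$, $j\notin\sigma(y)$, $1\leq l\leq2n$, and
 $l+|z|_1$ is odd.
 This set is symmetric, has order at most $d$, and all its elements have odd
 coordinate sum.

 Let $w$ be as in (\ref{eqn:copies}).
 Every frequency $k$ of $B(f_N,\phi_w)$ has even $|k|_1$, and $k\neq0$ because
 $k_j\equiv\pm l\pmod N$.
 So $\Pi$ fixes this function.
 For fixed $n$ we have, uniformly in $x$,
 \[
  B(f_N,\phi_w)(x)=B(f,\phi_y)(Nx)\,\phi_{le_j}(x)+{\rm O}(1/N).
 \]
 Since $0<2l<N$, every cosine polynomial $g$ satisfies
 $\|g(N\cdot)\phi_{le_j}\|=\|g\|$.
 Hence $\|f_N\phi_w\|=\|f\phi_y\|$, and
 $\|\Pi B(f_N,\phi_w)\|\to\|B(f,\phi_y)\|$ as $N\to\infty$.

 Each $y$ occurs $n(m-|\sigma(z)|)$ times in (\ref{eqn:copies}).
 The number of other elements of $\cU$ does not depend on $n$ or $N$, and each
 contributes at most $2^d\|f\|^2$ to $\Hm(f_N)$.
 Now let $N\to\infty$ and then $n\to\infty$ in (\ref{eqn:forms}).
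\end{proof}

Take first $z=e_1$ and $f=L^{-1/2}\sum_{l=1}^L\phi_{(2l-1)e_1}$.
Then $B(f,\phi_{e_1})=f\phi_{e_1}$ and $\|f\phi_{e_1}\|^2=2-1/(2L)$.
For $j\neq1$ we have $B(f,\phi_{e_j})=0$ and $\|f\phi_{e_j}\|=1$.
Letting $L\to\infty$ in Lemma~\ref{lem:test} gives $\rho(m,d)\geq2/(m+1)$.

For the other bound we prepare two facts, which are used again in the next
subsection.
Let $f$ be a cosine polynomial, $i\notin\sigma(y)$, and $w=y+Ne_i$.
As $N\to\infty$, the matrix $R\phi_w-\phi_we_ie_i^\top$ tends to zero uniformly,
and hence
\begin{align}
 \|f\phi_w\|\to\|f\phi_y\|,\qquad
 \|B(f,\phi_w)\|\to\|(R_{ii}f)\phi_y\|.
 \label{eqn:large-entry}
\end{align}
Next, for $0<t\leq\min\{d/m,2/9\}$, define
\[
 G_*=\prod_{j=2}^m(1-t\cos2\pi x_j),\qquad
 G=\sum_{S\subset\{2,\ldots,m\},\ |S|<d}(-t)^{|S|}\prod_{j\in S}\cos2\pi x_j.
\]
If $w$ has order at most $d$, then
\begin{align}
 \|(G_*-G)\phi_w\|^2\leq2^d\sum_{s\geq d}\binom ms\Big(\frac{t^2}2\Big)^s
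 \leq t^d(1+t)^m\leq(et)^d\leq e^{-d/2}.
 \label{eqn:truncation}
\end{align}
The norms $\|G_*\phi_w\|$ will be computed from
\begin{align}
 \int_0^1(1-t\cos2\pi x)^2\phi_k(x)^2\,{\rm d}x=
 \begin{cases}
  1+t^2/2,&k=0,\\ 1-t+t^2/2,&k=1,\\ 1+3t^2/4,&k=2.
 \end{cases}
 \label{eqn:factors}
\end{align}

Now put $t=d/m$, take an integer $q\geq2$, and let $f(x)=\phi_{e_1}(x)G(qx)$.
Its frequencies $e_1+2qe_S$ satisfy the conditions of Lemma~\ref{lem:test}.
Let $z$ have one entry $N$, $d-2$ entries $q$, and zeros elsewhere.
Write $Z=Y+Ne_I$.
Letting $N\to\infty$ and using (\ref{eqn:large-entry}), we obtain
\[
 \rho(m,d)\geq\E\|(R_{II}f)\phi_Y\|^2\big/\E\|f\phi_Y\|^2.
\]
We have $\|f\phi_Y\|=\|G\phi_{e_S}\|$ with $S=\sigma(Y)\setminus\{1\}$, and
$|S|\geq d-3$.
By (\ref{eqn:truncation}) and (\ref{eqn:factors}), the denominator is at most
\[
 \left(e^{mt^2/4-t(d-3)/2}+e^{-d/4}\right)^2
 \leq(e^{3t/2}+1)^2e^{-\lambda^2/2}\leq5e^{-\lambda^2/2}.
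\]
The operator $R_{11}$ multiplies the term of frequency $e_1+2qe_S$ by
$1/(1+4q^2|S|)$.
Thus $R_{11}f\to\phi_{e_1}$ uniformly as $q\to\infty$, and the event $I=1$
contributes $1/m$ to the numerator in the limit.
This proves $\rho(m,d)\geq e^{\lambda^2/2}/(5m)$.

\subsection{Proof of Theorem~\ref{thm:counter}}

(i) For a finitely supported even sequence $(a_l)_{l\in\mbZ}$, put
\[
 f_a=\phi_{e_1}\sum_{l\in\mbZ}(-1)^la_l\cos(2\pi lx_2).
\]
Then
$\|f_a\phi_{e_2}\|^2=\sum_{l\in\mbZ}(a_l^2-a_la_{l+1})
=\sum_{l\geq0}(a_l-a_{l+1})^2$.
Take $f=f_a$ with the Fej\'er coefficients $a_l=\max\{1-|l|/L,0\}$.
Its frequencies lie in $\cU_n$, and $\|f\phi_{e_2}\|^2=1/L$.
The operator $R_{11}$ replaces $a_l$ by $a_l/(1+4l^2)$, so the term $l=0$ alone
gives $\|(R_{11}f)\phi_{e_2}\|^2\geq16/25$.

For $w=(2k,1)$, every frequency of $B(f,\phi_w)$ has two odd entries, and
hence lies outside $\cU_n\cup\{0\}$.
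The $L$ other elements of $\cU_n$ contribute ${\rm O}(1)$ to $\Hm(f)$.
By (\ref{eqn:forms}) and (\ref{eqn:large-entry}),
\[
 \liminf_{n\to\infty}\frac{\Hs(f)}n\geq\frac{16}{25},\qquad
 \limsup_{n\to\infty}\frac{\Hm(f)}n\leq\frac1L.
\]

(ii) Put $t=2d/(9m)$ and $f=\phi_{2e_1}G$.
The frequencies of $f$ lie in $\cU$.
Let $W$ be uniform on $\cU_0$, and let $r(w)$ be the number of entries of $w$
equal to $1$.
The law of $|\sigma(W)|$ is proportional to $\binom ms2^s$ on $0\leq s\leq d$.
Since $\binom ms/\binom ds$ is non-decreasing in $s$, it stochastically
dominates the binomial law ${\rm Bin}(d,2/3)$.
Hence $r(W)$ dominates ${\rm Bin}(d,1/3)$, and $\Pr(W_1=2)\geq d/(3m)$.

Let $W'=W-W_1e_1$ and $\beta=1+3t^2/4$.
By (\ref{eqn:factors}) and $\beta-t\geq7/9$,
\begin{align*}
 \E\|G_*\phi_{W'}\|^2
 &\leq\frac97\,\E\left[\beta^m(1-t/\beta)^{r(W)}\right]
 \leq\frac97\,\beta^{m-d}(\beta-t/3)^d\\
 &\leq\frac97\,e^{3mt^2/4-dt/3}=\frac97\,e^{-d^2/(27m)}.
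\end{align*}
The first coordinate contributes a factor of at most $3/2$ to $\|f\phi_W\|^2$.
With (\ref{eqn:truncation}), this gives
\begin{align}
 \Hm(f)\leq3|\cU_0|\left(\frac97e^{-d^2/(27m)}+e^{-d/2}\right)
 \leq7|\cU_0|e^{-d^2/(27m)}.
 \label{eqn:grid-mix}
\end{align}

Now let $w\in\cU$ have $w_1=2$.
Put $r=r(w)\leq d-1$, $\tau=t/2$ and $k=w+2e_1\notin\cU_0$.
A frequency $u=2e_1+2e_S$ of $f$ has $T_{uwk}\neq0$ only if $w_j=1$ for all
$j\in S$.
For $|S|=s$, (\ref{eqn:multiplier}) gives $c_{uwk}=(s-2)^2/\{(s+1)|w|^2\}$.
Therefore
\[
 \langle B(f,\phi_w),\phi_k\rangle=\frac{A_r}{\sqrt2\,|w|^2},\qquad
 A_r=\sum_{s=0}^r\binom rs(-\tau)^s\frac{(s-2)^2}{s+1}.
\]
Since $(s-2)^2/(s+1)=s-5+9/(s+1)$,
\[
 A_r=9Q-5(1-\tau)^r-r\tau(1-\tau)^{r-1},\qquad
 Q=\int_0^1(1-\tau y)^r\,{\rm d}y.
\]
The convex integrand lies above its tangent at $y=1$, so
$Q\geq(1-\tau)^r+r\tau(1-\tau)^{r-1}/2$.
Hence $A_r\geq4Q\geq4/(r+1)\geq4/d$.
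As $|w|^2\leq4d$, each such $w$ contributes at least $1/(2d^4)$ to $\Hs(f)$.
Thus $\Hs(f)\geq|\cU_0|/(6md^3)$, and (\ref{eqn:grid-mix}) completes the proof.

\subsection{Proof of Theorem~\ref{thm:general}}

(i) By Lemma~\ref{lem:forms},
\begin{align}
 \Hm_{uv}=\sum_{w\in\cU}\sum_{k\notin\cU_0}T_{uwk}T_{vwk},
 \label{eqn:entries}
\end{align}
and $\Hs_{uv}$ is the same sum with each non-zero term multiplied by
$c_{uwk}c_{vwk}\in[0,1]$.
This gives the entrywise inequalities.
The trace of $H^p$ is a sum of products of entries that includes every
$(H_{uu})^p$.
So the traces are ordered, and by (\ref{eqn:sei}) they are positive.
If $\cU$ does not lie on one axis, the strict form of (\ref{eqn:sei}) gives
$\Hs_{uu}<\Hm_{uu}$ for some $u$, and the traces differ.
If it does, the models coincide.
Taking $p$-th roots and letting $p\to\infty$ compares the largest eigenvalues.

(ii) Let $n=|\cU|$, and let $f=f_\theta$ have $\|f\|=1$.
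The matrix $R\phi_w$ is supported on $\sigma(w)\times\sigma(w)$, and the sum of
its squared entries is at most $2^d$.
By (\ref{eqn:isometry}),
\[
 \Hs(f)\leq2^d\sum_{w\in\cU}\sum_{i\in\sigma(w)}\sum_j\|R_{ij}f\|^2
 \leq2^d\delta n.
\]
Let $g_w$ be the sum of the terms $\theta_u\phi_u$ for which
$\sigma(u)\cap\sigma(w)\neq\emptyset$ or $u+w\in\cU$.
Each $u$ occurs for at most $d\delta n+\delta n$ elements $w$, so
$\sum_w\|g_w\|^2\leq(d+1)\delta n$.
Every other $u$ has $\phi_u\phi_w=\phi_{u+w}$ with $u+w\notin\cU_0$.
Hence
\[
 \|\Pi(f\phi_w)\|\geq\|f-g_w\|-2^{d/2}\|g_w\|\geq1-2^{1+d/2}\|g_w\|.
\]
Minkowski's inequality gives
$\Hm(f)^{1/2}\geq\sqrt n\,(1-2^{1+d/2}\sqrt{(d+1)\delta})\geq\sqrt n/2$,
and the claim follows.

(iii) The models coincide if $m=1$, so let $M=m-1\geq1$.
Put $D=\Hm-\Hs$.
By (i), $0\leq D_{uv}\leq\Hm_{uv}$, and by Lemma~\ref{lem:forms}, $D_{uv}=0$
unless $u\equiv v\pmod2$.
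Note that $T_{uwk}\neq0$ forces $k$ to agree with $w$ outside $\sigma(u)$.
For $u=2e_i$ and $v=2e_j$ with $i\neq j$, a non-zero term of
(\ref{eqn:entries}) would need $k=w$, so $D_{uv}=0$.
It remains to consider, for each $i$, the block indexed by $u=e_i$ and the $M$
vectors $e_i+2e_j$, $j\neq i$.

Let $v=e_i+2e_j$ and, if $M\geq2$, $v'=e_i+2e_l$ with $l\neq i,j$.
By symmetry, the block is non-negative definite provided that
\begin{align}
 D_{vv}\geq D_{vv'}\quad(\mbox{if }M\geq2),\qquad D_{uu}D_{vv}\geq MD_{uv}^2.
 \label{eqn:block}
\end{align}
A non-zero term of $\Hm_{uv}$ has $k=w+e_i$, $|w|_1=3$ and $w_j=1$.
It equals $2^{-1/2}$ if $w_i=0$, and half of this otherwise.
For $\Hm_{vv'}$ we also need $w_l=1$, and $2^{-1/2}$ is replaced by $1/2$.
Counting gives
\[
 \Hm_{uv}=\frac1{\sqrt2}\left\{\binom M2+\frac M2\right\}=\frac{M^2}{2\sqrt2},
 \qquad\Hm_{vv'}=\frac{2M-3}4.
\]
Put $\nu=(M-1)M(M+4)/6$.
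There are $\nu$ elements $w\in\cU$ with $w_i=0$ and $|w|_1=3$, and each
contributes $1$ to $D_{uu}$.
There are also $\nu$ elements with $w_i=w_j=0$, and each contributes $1$ to
$D_{vv}$.
For $M\geq2$ we have $\nu\geq(2M-3)/4$.
We also have $\nu^2\geq M^5/8$, because equality holds at $M=2$ and
$\nu/M^{5/2}$ is increasing.
So (\ref{eqn:block}) holds for $M\geq2$.
For $M=1$, the frequency $k=u+v=(2,2)$ has $T_{uvk}^2=1/2$ and $c_{uvk}=1/5$.
Hence $D_{uu}$ and $D_{vv}$ are at least $12/25$, and $(12/25)^2>1/8$ gives
(\ref{eqn:block}).

\end{document}
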